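\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On the Graph Structure that Makes\\ Boolean Formulas Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The success of SAT solvers is often attributed to structure in the variable incidence graph (VIG) of their inputs, and many parameters of this graph have been proposed. Those suggested by experiments, such as flat and hierarchical community structure, admit hard counterexamples. Those that come with upper bounds, such as treewidth, leave open whether a more permissive parameter would do as well. We determine how much a graph can guarantee.

Let $\tau(G)$ be the least $t\ge2$ such that $G$ contains no wall of height $t$ with a triangle in place of each vertex. We prove that every CNF formula $F$ whose VIG is a subgraph of $G$ can be decided in time $2^{\tau^{O(1)}}|F|^{O(1)}$. If it is unsatisfiable, it has a resolution refutation of that size and of width $\tau^{O(1)}$. Conversely, for large $\tau$, some formula whose VIG is a subgraph of $G$ requires size $2^{\tau^{\Omega(1)}}$ and width $\Omega(\tau)$. Thus $\tau$ determines, up to a polynomial, the worst-case resolution width on every graph. A graph supports hard formulas only if it supports a large Tseitin formula.
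\end{abstract}

\section{Introduction}

Conflict-Driven Clause-Learning (CDCL) solvers handle industrial formulas far larger than worst-case analysis would suggest. A long line of work seeks the reason in the variable incidence graph (VIG). Formulas of small treewidth are provably easy~\cite{AR,AFT}, but many easy industrial formulas have large treewidth~\cite{Mateescu}. Industrial formulas have high modularity~\cite{AGL}, but so do some exponentially hard formulas~\cite{MFS}.

Li et al.~\cite{HCS} call a parameter \emph{correlative} if it tracks solver behaviour and \emph{rigorous} if it yields fixed-parameter tractability, and they ask for one that is both. They propose Hierarchical Community Structure (HCS) and show that good HCS limits the size of embedded expanders. They regard this as a step towards an upper bound on proof size or search time, although they can still embed hard formulas for many parameter ranges. Their approach raises a basic question. \emph{Which embedded structures must a graph exclude for all of its formulas to be easy?}

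\smallskip\noindent{\bf Triangle Walls:} Expanders are not the answer, since some planar graphs carry hard formulas. Neither are grid minors, since a triangle-free graph of any treewidth carries only 2-CNFs. We show that the answer is a wall with a triangle in place of each vertex. This is exactly the subgraph needed to write down a Tseitin formula on a wall. Let $\tau(G)$ be the least height of a triangle wall that $G$ does not contain.

\smallskip\noindent{\bf Contributions:} All statements concern the formulas whose VIG is a subgraph of a given graph $G$.
\begin{enumerate}
\item {\bf Upper Bound:} SAT is fixed-parameter tractable in $\tau(G)$. Unsatisfiable formulas have resolution refutations of width $\tau^{O(1)}$ and size $2^{\tau^{O(1)}}|F|^{O(1)}$ (See Theorem~\ref{th:upper}).
\item {\bf Optimality:} Both the width and the exponent are optimal up to a polynomial, on each individual graph (See Theorem~\ref{th:lower}).
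\item {\bf A Dichotomy for Solvers:} Consider a graph class closed under subgraphs and under contracting edges that lie on no cycle of length at most four. Either SAT is NP-complete on the class, or CDCL with random decisions refutes all its unsatisfiable formulas in polynomial time (See Corollary~\ref{cor:dich}).
\end{enumerate}
The upper bound is the main result. The lower bounds follow quickly from known ones.

\section{Preliminaries}

\noindent{\bf Formulas on a Graph:} The VIG of a CNF formula $F$ joins two variables when they share a clause. We say that $F$ is a formula \emph{on $G$} if its VIG is a subgraph of $G$. We write $|F|$ for the length of $F$. A clause is \emph{long} if it has at least three literals. A binary clause $\ell\vee m$ gives the implications $\neg\ell\to m$ and $\neg m\to\ell$. We write $N(K)$ for the set of neighbours of a vertex set $K$ outside $K$.

\smallskip\noindent{\bf Resolution:} The size of a derivation is its number of clauses, and its width is the largest number of literals in one of them. We allow weakening, which can be removed from a refutation at no cost. Identifying variables turns a refutation into one of no greater size or width.

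\smallskip\noindent{\bf Summaries:} The \emph{summary} of $F$ on a set $Z$ of variables is the set of all non-tautological clauses over $Z$ implied by $F$. Taking summaries commutes with assigning variables of $Z$. The summary of a 2-CNF is equivalent to its clauses of width at most two.

To derive a summary it suffices to choose $Z'\supseteq Z$ and refute $F|_\alpha$ for each assignment $\alpha$ to $Z'$ that makes it unsatisfiable. Each refutation lifts to a derivation of the clause $\neg\alpha$, with $|Z'|$ extra width. The summary follows from these clauses in $2^{O(|Z'|)}$ steps.

\smallskip\noindent{\bf Bidimensionality:} The \emph{bidimensionality} of a vertex set $R$ in a graph is the largest $r$ such that the graph has an $r\times r$ grid minor all of whose branch sets meet $R$.

\section{Triangle Walls}

For $t\ge2$, the elementary wall $W_t$ is obtained from the $2t\times t$ grid by deleting alternate vertical edges in a brick pattern and then the two vertices of degree one. All its degrees are two or three.

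\paragraph{\bf Triangle Wall Definition:} A \emph{triangle $t$-wall} in $G$ consists of pairwise disjoint triangles $\Delta_q$ for $q\in V(W_t)$ and pairwise disjoint paths $P_e$ for $e\in E(W_t)$. The path $P_{qq'}$ joins $\Delta_q$ to $\Delta_{q'}$ and has no inner vertex in any of the triangles. We let $\tau(G)$ be the least $t\ge 2$ such that $G$ has no triangle $t$-wall.

The paths may be long, but the triangles may not be subdivided. Three examples show what this allows.
\begin{itemize}
\item Always $\tau(G)=O(\mathrm{tw}(G)+1)$. So an HCS of depth $h$, with at most $s$ inter-community vertices per community and leaves of size $\ell$, gives $\tau=O(hs+\ell)$.
\item If $s$ vertices meet all triangles, then $\tau=O(\sqrt{s+1})$, even in an expander.
\item If $G$ is a plane graph and every triangle has a vertex on the outer face, then $\tau\le4$. Indeed, $G$ stays planar when a new vertex is joined to the outer face, while $W_4$ with a universal vertex is not planar. Such graphs include large grids with arbitrarily many disjoint triangles along the border.
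\end{itemize}

\section{Theoretical Results}

\paragraph{\bf Excluding a Triangle Wall Suffices.} The constants in the next theorem are absolute, and the algorithm is given only $F$.

\begin{theorem}\label{th:upper}
Let $F$ be a CNF formula on $G$ and let $\tau=\tau(G)$. Satisfiability of $F$ can be decided in time $2^{\tau^{O(1)}}|F|^{O(1)}$. If $F$ is unsatisfiable, it has a resolution refutation of width $\tau^{O(1)}$ and size $2^{\tau^{O(1)}}|F|^{O(1)}$.
\end{theorem}

The proof has two parts. It uses two structure theorems of graph minor theory with polynomial bounds~\cite{GSW,GPW}, stated in Appendix~\ref{app:tools}.

The first part (Appendix~\ref{app:surface}) treats a 2-CNF drawn on a surface, with long clauses attached along a few holes. Such a formula may have no small separator. However, it can be cut along chains of implications, and a chain of length $n$ has only $n+1$ consistent assignments. Cutting along $k$ chains costs $n^{k}$, which is too much. We show that planarity prevents a chain from passing its state in two directions on the same side. After a few variables are assigned, the pieces are linked in paths and cycles, and only a constant number of chains must be remembered at once.

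The second part (Appendix~\ref{app:reduce}) reduces general graphs to this case. A triangle behind a separator of size two is harmless, because every relation on two Boolean variables is a 2-CNF. We show that, after a few vertices are deleted, the other triangles either have small bidimensionality or can be routed into a triangle wall. Appendix~\ref{app:main} combines the parts.

\paragraph{\bf Excluding a Triangle Wall Is Necessary.} The converse is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
There are $\varepsilon>0$ and $t_0$ such that on every $n$-vertex graph $G$ with $\tau=\tau(G)\ge t_0$ there is an unsatisfiable 3-CNF of length $O(n)$ that requires resolution width $\varepsilon\tau$ and size $2^{\tau^\varepsilon}$.
\end{theorem}

Suppose that any property of $G$, hierarchical or not, guarantees refutations of size $S$ for these short formulas. Then $\tau(G)\le(2+\log S)^{O(1)}$. Theorem~\ref{th:upper} therefore recovers the guarantee up to a quasi-polynomial.

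\paragraph{\bf Consequences for Solvers.} By \emph{randomized CDCL} we mean the solver of Atserias, Fichte and Thurley~\cite{AFT}. It makes uniformly random decisions, learns asserting clauses, restarts after each conflict and deletes nothing. On an $n$-variable formula with a refutation of width $w$, it finds a refutation within $n^{O(w)}$ conflicts with probability at least $1/2$. By Theorem~\ref{th:upper}, it needs $n^{\tau^{O(1)}}$ conflicts, although it computes no decomposition.

\begin{corollary}\label{cor:dich}
Let $\mathcal G$ be a class of graphs closed under subgraphs and under contracting edges that lie on no cycle of length at most four. If $\tau$ is bounded on $\mathcal G$, then SAT on $\mathcal G$ is in P, and randomized CDCL refutes each unsatisfiable formula on $\mathcal G$ in polynomial time with probability at least $1/2$. Otherwise SAT on $\mathcal G$ is NP-complete.
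\end{corollary}

\paragraph{\bf Limits of the Analysis.} The polynomials in $\tau$ have very large degree. We have not measured $\tau$ on benchmarks and do not claim that it is correlative. The lower bound may leave edges of $G$ unused, so its VIG equals $G$ only if we pad with tautologies.

\section{Related Work}

\noindent{\bf Community Structure:} Mull et al.~\cite{MFS} and Li et al.~\cite{HCS} refute candidate parameters by embedding hard formulas. Theorem~\ref{th:upper} shows that this method is complete: when no large Tseitin wall can be embedded, an upper bound holds.

\smallskip\noindent{\bf Treewidth:} For constraint problems of bounded arity over unbounded domains, treewidth marks the limit of graph-based tractability~\cite{Grohe} and of local consistency~\cite{ABD}. Those lower bounds need large domains. Our results give the corresponding limit for CNF formulas. Refutations for variants of incidence treewidth are studied in~\cite{CL}.

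\smallskip\noindent{\bf Backdoors:} Backdoor treewidth~\cite{GRS} and backdoor depth~\cite{DOS} also combine decompositions with 2-CNF. They isolate each tractable part by assigning a few variables. Here a single highly connected 2-CNF may meet arbitrarily many disjoint long clauses. Backdoors can exploit signs, which $\tau$ ignores.

\smallskip\noindent{\bf Techniques:} The recursion on a linked set is due to Robertson and Seymour~\cite{GM16}. Separating planar digraphs by directed paths goes back to Thorup~\cite{Thorup}. Our treatment of clique minors parallels that of Liu and Thomas~\cite{LT} for vertices of high degree, with the usual branching on closest minimum cuts. Replacing a vortex by a cycle is a standard device~\cite{DH}.

\section{Conclusions and Future Work}

The parameter $\tau$ is rigorous, and no property of the underlying graph gives substantially better worst-case guarantees for resolution. This turns the search for a rigorous and correlative VIG parameter into a concrete test. If easy industrial instances contain large triangle walls, then their graphs also carry hard formulas, and an explanation must use the clauses themselves, as proofdoors do~\cite{SLVG}. Lemma~\ref{lem:dp} suggests one such refinement of HCS: count an implication chain between communities as a single object. The best exponents in Theorem~\ref{th:upper} remain open.

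\section*{Appendix}
\appendix

\section{Results Used from Graph Minor Theory}\label{app:tools}

A set $Z$ of $3\theta$ vertices is \emph{linked} if, for every vertex set $X$ with $|X|<\theta$, some component of $G-X$ contains more than $2\theta$ vertices of $Z$. We call this component $\beta(X)$. Every other component has fewer than $\theta$ vertices of $Z$. If $X\subseteq X'$ then $\beta(X')\subseteq\beta(X)$.

We state the local structure theorem~\cite{GM16,KTW} with the polynomial bounds and algorithm of~\cite[Sects.~15--17]{GSW}. The statement includes the usual passage from a linked set to a wall and the usual path decomposition of a vortex.

\begin{theorem}[\cite{GSW}]\label{th:local}
For each $p\ge2$ there are $b,\theta_0=p^{O(1)}$ such that, if $\theta\ge\theta_0$ and $Z$ is linked in $G$, one of the following exists and can be found in time $2^{\theta^{O(1)}}|V(G)|^{O(1)}$.
\begin{enumerate}
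\item A $K_p$ minor such that, whenever $|X|<p$, every branch set disjoint from $X$ lies in $\beta(X)$.
\item A set $A$ of at most $b$ vertices, a surface of Euler genus at most $b$, and edge-disjoint subgraphs (\emph{cells}) with union $G-A$, as follows.
\begin{itemize}
\item Each cell has a closed disc in the surface, and some of its vertices (\emph{nodes}) are placed on the boundary of the disc. Two cells, and likewise their discs, meet only in common nodes.
\item At most $b$ cells (\emph{vortices}) have more than three nodes. A vortex with nodes $x_1,\dots,x_s$ in boundary order has a path decomposition $Q_1,\dots,Q_s$ with $x_i\in Q_i$. Each set $\partial Q_i=\{x_i\}\cup(Q_i\cap(Q_{i-1}\cup Q_{i+1}))$ has size at most $b$.
\item Call these bags and the other cells \emph{pieces}. For such a cell $Q$, let $\partial Q$ be its set of nodes. No piece $Q$ meets $\beta(A\cup\partial Q)$.
\end{itemize}
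\end{enumerate}
\end{theorem}

A graph is \emph{$k$-near-embedded} if it is the union of a graph drawn in a surface of Euler genus at most $k$ and at most $k$ disjoint vortices. Here a vortex meets the drawn graph exactly in the vertices $x_1,\dots,x_s$ around an empty disc, and has a path decomposition whose $i$th bag contains $x_i$ and has at most $k$ vertices.

Consider a tree decomposition and a vertex set $R$. The \emph{torso} of a bag is obtained by making its adhesion sets cliques. A vertex of the torso is \emph{red} if it is in $R$, or in an adhesion set beyond which lies a vertex of $R$ outside the bag.

\begin{theorem}[\cite{GPW}]\label{th:annot}
If $R$ has bidimensionality less than $r\ge2$ in $H$, then for some $k=r^{O(1)}$ there is a tree decomposition of $H$ of adhesion at most $k$ with the following property. Each torso has at most $k$ \emph{apex} vertices whose deletion leaves either no red vertex, or a $k$-near-embedded graph with all red vertices in vortices. In time $2^{r^{O(1)}}|V(H)|^{O(1)}$ one can find this structure or conclude that the bidimensionality is at least $r$.
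\end{theorem}

\begin{theorem}[{\cite[Sect.~5]{GM13}}]\label{th:link}
Let $Y\subseteq V(G)$ and fix a $K_p$ minor with $p\ge 3|Y|/2$. Suppose that no separation $(X_1,X_2)$ of order less than $|Y|$ has $Y\subseteq X_1$ and a branch set in $X_2\setminus X_1$. Then, for every partition of $Y$, there are disjoint connected subgraphs whose intersections with $Y$ are the parts.
\end{theorem}

\section{Formulas on a Surface}\label{app:surface}

This appendix proves the following statement.

\begin{proposition}\label{prop:bidim}
Let $F$ be a formula on $H$ whose long clauses use only variables from a set of bidimensionality less than $r\ge2$. Then $F$ can be decided in time $2^{r^{O(1)}}|F|^{O(1)}$. If unsatisfiable, it has a refutation of that size and of width $r^{O(1)}$.
\end{proposition}

\subsection{Chains}

A \emph{chain} is a path of implications $\ell_1\to\dots\to\ell_s$ on distinct variables. We identify it with its contrapositive.

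To \emph{reduce} a formula, repeatedly satisfy a unit clause or falsify a literal that has an implication path to its negation. Assigned variables are deleted. The resulting clauses have polynomial-size derivations without increase in width. If the empty clause appears we stop. Otherwise the binary clauses are satisfiable, every shortest implication path is a chain, and what remains of an earlier chain is an interval of it.

We use two moves on reduced formulas.
\begin{itemize}
\item A \emph{query} branches on a variable and reduces both branches.
\item A \emph{rewriting} replaces $F$ by an equisatisfiable formula that becomes a subset of $F$, apart from tautologies, when copies of variables are identified.
\end{itemize}
Refutations pull back through both moves, and a query adds one to the width. Our rewritings keep the formula reduced, since new implication paths map to old ones.

\begin{lemma}\label{lem:prune}
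Let $F$ be reduced, and let $X$ be a set of variables occurring only in binary clauses. There is $X'\subseteq X$ such that deleting the clauses that meet $X\setminus X'$ is a rewriting, and $X'$ is covered by a forest of the VIG whose roots are its only vertices outside $X'$. The roots lie outside $X$, and all root paths are chains.
\end{lemma}
\begin{proof}
Let $\sigma$ satisfy the clauses inside $X$. Search along implications from all literals outside $X$, entering only literals on $X$ that $\sigma$ falsifies. Let $X'$ be the set of variables entered, and take the search forest.

Extend any solution of the remaining clauses by $\sigma$ on $X\setminus X'$. Consider a clause $\ell\vee m$ where $m$ is on $X\setminus X'$ and is false under $\sigma$. The search did not enter $m$, so it did not visit $\neg\ell$. Hence $\ell$ is on $X$, and $\sigma$ satisfies it. As $\neg \ell$ was not entered, $\ell$ is on $X\setminus X'$, and the clause is satisfied. \qed
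\end{proof}

\begin{lemma}\label{lem:dp}
Let $F$ have clause width $w\ge2$. Suppose its VIG has a given tree decomposition with $|F|^{O(1)}$ bags, each a union of at most six chains and $k$ further variables. Then $F$ can be decided in time $2^{O(k)}|F|^{O(1)}$. If unsatisfiable, it has a refutation of that size and of width $O(k+w)$.
\end{lemma}
\begin{proof}
First derive $\neg\ell_i\vee\ell_j$ for all $i<j$ in each chain. A \emph{state} of a bag specifies where each chain switches from false to true and assigns the further variables. It is a conjunction of at most $k+12$ literals, and there are $2^k|F|^{O(1)}$ states. A state is \emph{dead} if it does not extend to a solution of the clauses contained in the bags of its subtree. We find the dead states $s$, and derive $\neg s$, from the leaves up.

If $s$ gives a variable two values or falsifies a clause in its bag, then $\neg s$ follows from the derived binary clauses. Otherwise $s$ is dead exactly when, for some child, every state $s'$ is dead or disagrees with $s$ on a shared variable. In both cases we obtain $\neg s\vee\neg s'$. Now resolve away $s'$, one variable or chain at a time. For a chain, the clauses $\neg\ell_1$, $\ell_i\vee\neg\ell_{i+1}$ and its last literal resolve to the empty clause in width two. At the root, $F$ is unsatisfiable exactly when all states are dead, and we resolve them away in the same manner. \qed
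\end{proof}

\subsection{Polygons}

Fix $k$. A \emph{polygon} is a set of variables together with a graph, on some of them, drawn in a closed disc. Its variables are of three kinds.
\begin{itemize}
\item \emph{Inner} variables are drawn in the open disc.
\item \emph{Port} variables form disjoint chains, the \emph{ports}, drawn along the boundary circle.
\item \emph{Red} variables are undrawn or drawn on the circle. Each has a closed arc of the circle, which contains the variable if it is drawn. No point lies in more than $k$ arcs.
\end{itemize}
A \emph{system} for a reduced formula partitions its variables into polygons and arranges the ports in pairs. Every clause must be one of the following:
\begin{enumerate}
\item a binary clause on a drawn edge;
\item one of the clauses equating corresponding literals of paired ports, all of which are present;
\item a clause on red variables of one polygon, any two of which have intersecting arcs or are joined by a drawn edge.
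\end{enumerate}
Queries preserve systems, because paired ports shrink to corresponding intervals or vanish together.

Let $\gamma$ be a simple curve through the open disc, with both ends on the circle and off the ports. Suppose its intersection with the drawing is empty or is the path of a chain. To \emph{cut along $\gamma$}, first query the at most $2k$ red variables whose arcs contain an end of $\gamma$. Then split the disc. Each side receives a copy of what remains of the chain, and the two copies become paired ports. This is a rewriting. No remaining arc or drawn edge crosses $\gamma$, so each clause of type 3 lies on one side. We again have a system.

\begin{lemma}\label{lem:start}
Let $F$ be a reduced formula on a $k$-near-embedded graph with at least one vortex, and let its long clauses use only vortex variables. After $O(k^2)$ queries and rewritings we obtain a system of length $O(|F|)$ with one polygon and $O(k)$ ports.
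\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:prune} to the variables outside the vortices. Place a dummy centre in each vortex disc and join it to the vertices around the disc. This gives a spanning forest of the drawing with at most $k$ trees, rooted at the centres. Add dummy edges until all faces are discs, and extend the forest to a spanning tree. By the tree--cotree decomposition~\cite{Epp2}, adding at most $k$ more edges gives a graph whose complement is an open disc.

Let $Y$ consist of the at most $2k$ edges added to the forest, the root paths of their ends, and one edge at each centre. It arises from the previous graph by deleting leaves, so its complement is also an open disc. Query the variables of degree other than two in $Y$, the ends of the added edges, and the vortex bag of each vortex vertex on $Y$. The variables remaining on $Y$ form $O(k)$ disjoint chains.

Cut the surface along $Y$ and remove the vortex discs. We obtain a disc in which each of these chains appears as two ports, which we pair. Each remaining vortex variable occupies an interval of bags that avoids the cuts. This interval gives its arc. \qed
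\end{proof}

The \emph{excess} of a system is the sum of $\max(r-2,0)$ over its polygons, where $r$ is the number of ports. Splitting a polygon with $r\ge3$ ports into two lowers the excess, provided that each part has fewer than $r$ ports and together they have at most $r$. The next lemma is the source of fixed-parameter tractability.

\begin{lemma}\label{lem:step}
Positive excess can be lowered, on every branch, by $O(k)$ queries and by rewritings that increase the length by a constant factor.
\end{lemma}
\begin{proof}
Take a polygon with $r\ge3$ ports and three consecutive ports $b,a,c$. Let $I$ be the open arc between $b$ and $a$, and $J$ the one between $a$ and $c$. Let $L$ be the open arc from $c$ to $b$ that avoids $a$. If a port of this polygon vanishes at any point, we are done.

A \emph{link} is a drawn chain that starts at a vertex of the circle outside $a$, ends on $a$, and otherwise uses only inner variables. Its first literal is its \emph{premise} and its last is its \emph{conclusion}.

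\smallskip\noindent\emph{Step 1: advance the port.} Push $a$ into the open disc, leaving as the port a fresh copy joined to $a$ by equalities. A \emph{crossing} is a simple curve from $I$ to $J$ through the open disc that meets the drawing exactly in the path of a chain. The old $a$ gives a crossing. Choose one whose closed side containing the port has as many edges as possible, and cut along it. That side has at most two ports. We continue in the other side, and call its new port $a$.

Write $a$ as $\ell_1\to\dots\to\ell_s$, directed from $I$ to $J$. No link from $I$ has a conclusion $\ell_i$. Otherwise, following the link and then the crossing to $J$ would give a crossing that encloses more edges. Likewise no link from $J$ has a conclusion $\neg\ell_i$. Queries create no links, because long clauses contain only red variables.

\smallskip\noindent\emph{Step 2: query the extreme links.} Classify links by the sign of the conclusion and by their origin: $I$, $J$, $L$, $b$ or $c$. For origins $b$ and $c$, also record the sign of the premise relative to that chain. There are at most 14 classes.

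In each non-empty class choose a link $P$ whose conclusion implies all other conclusions along $a$, and query this conclusion. For origins $b$ and $c$, also choose a link $P'$ whose premise is implied by all other premises, and query this premise. All choices are made before the queries. Call a class \emph{settled} if the conclusion of $P$ is true or the premise of $P'$ is false. Every link of a settled class has lost an end.

\smallskip\noindent\emph{Step 3: some class is not settled.} The conclusion of $P$ is false, so all of $P$ is false and has been deleted. Cutting where $P$ was drawn creates no port. It also splits no port, since a port that contained an end of $P$ survives on only one side of that end.
\begin{itemize}
\item If $P$ starts on $L$, cut along $P$. This separates $b$ from $c$.
\item If $P$ starts on $I$, its conclusion is some $\neg\ell_i$. So $\ell_i,\dots,\ell_s$ are true, and cutting along $P$ separates the rest of $a$ from all other ports. The case of $J$ is symmetric.
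\item If $P$ starts on $b$, then the premise of $P'$ is true, so all of $P'$ is true and has been deleted. On both $a$ and $b$, the surviving interval lies between the ends of $P$ and $P'$. On each of the two ports take the end farther from $I$. Either one link joins these two ends, or the ends of $P$ and $P'$ alternate on the circle and the links intersect. In both cases $P\cup P'$ contains a path between them through the open disc. Cutting along it separates $a$ and $b$ from all other ports. The case of $c$ is symmetric.
\end{itemize}
In each case the excess drops.

\smallskip\noindent\emph{Step 4: all classes are settled.} Now there is no link. Move $a$ to a new polygon with a fresh copy of the inner variables. Give this polygon the clauses that used only $a$ and inner variables, and delete $a$ from the old one. The new polygon has one port and the old one has at most $r-1$.

It remains to see that this is a rewriting. A solution of the old formula gives one of the new formula by copying. Conversely, take a solution of the new formula and keep its values outside the inner variables. No drawn edge joined $a$ to another vertex of the circle by a clause, as that would be a link. So the old formula becomes a satisfiable 2-CNF on the inner variables together with some unit clauses. If it has no solution, there is an implication path from one unit to the negation of a unit. Both units cannot come from $a$, because the new polygon is satisfied. Both cannot come from the rest of the circle, because the old polygon is satisfied. So one comes from each, and a shortest such path extends to a link, a contradiction. \qed
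\end{proof}

\begin{lemma}\label{lem:end}
A system of excess zero can be rewritten so that its VIG has a tree decomposition of polynomial size whose bags are unions of at most six chains and $3k$ variables.
\end{lemma}
\begin{proof}
In each polygon apply Lemma~\ref{lem:prune} to the inner variables. Add dummy vertices at the ends of all arcs, join consecutive vertices of the circle, and join all of them to a dummy root outside the disc. A planar graph with a rooted spanning tree has a linear-size tree decomposition whose bags are unions of three root paths~\cite{Epp1}. Each of our root paths meets the circle at most once.

To each bag add the red variables whose arcs contain one of its vertices on the circle. The vertices in an arc form a connected set, so the bags containing a red variable are connected. Variables with intersecting arcs share a bag. Add the polygon's ports, at most two, to every bag, and delete the dummies.

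The pairing arranges the polygons in paths and cycles. Join consecutive decompositions through a bag holding the two paired ports. For a cycle, omit one such join and add one of its two ports to every bag of the cycle. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bidim}}

First let $F$ be a formula of width $w$ as in Lemma~\ref{lem:start}. Apply that lemma, then Lemma~\ref{lem:step} $O(k)$ times, then Lemmas~\ref{lem:end} and~\ref{lem:dp}. Each branch has $O(k^2)$ queries and formulas of length $2^{O(k)}|F|$. This gives width $O(k^2+w)$ and size $2^{O(k^2)}|F|^{O(1)}$. It is also a decision procedure with that running time. In Step 1 it suffices to improve the crossing as described there until no improvement applies.

For the general case, restrict $H$ to the variables of $F$. A long clause is a clique in the given set, so its width is less than $r^2$. Root the decomposition of Theorem~\ref{th:annot} and assign each clause to the highest bag containing it. From the leaves up, we derive the summary of each subtree on the adhesion set to its parent.

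At a bag, take its clauses and the summaries of its children. If a child's subtree has a long clause, then its adhesion set is red. Otherwise keep only the clauses of width at most two from its summary. We obtain a formula on the torso whose long clauses are red. Assign the apices and the parent's adhesion set in all ways, and reduce. Each result is a 2-CNF or a formula of the kind just treated. This yields the summary. At the root we take the summary on the empty set. \qed

\section{From Triangle Walls to Bidimensionality}\label{app:reduce}

In this appendix $G$ has no triangle $t$-wall, $p=9t^2$, and $\theta=t^{O(1)}$ is large enough for Theorem~\ref{th:local} and for all uses of $\beta$ below. Let $Z$ be linked in $G$.

\subsection{Live Triangles}

Let $|A|+2<\theta$. A \emph{flap} is a connected set in $G-A$ with at most two neighbours outside $A$ and fewer than $\theta$ vertices of $Z$.

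If two flaps intersect or are adjacent, their union is a flap. Indeed, unless one contains the other, each contains a neighbour of the other, so the union has at most two neighbours outside $A$. It has fewer than $2\theta$ vertices of $Z$, and hence fewer than $\theta$, as $Z$ is linked. So maximal flaps are disjoint and non-adjacent.

A vertex is \emph{live} if it lies neither in $A$ nor in a flap. A triangle is live if its three vertices are. If $|X|\le2$, all live vertices outside $X$ lie in $\beta(A\cup X)$, because the other components are flaps. By Menger's theorem, \emph{any two disjoint live triangles are joined by three disjoint paths in $G-A$.}

For a set $C$ of live vertices, let $H_C$ be the graph on $C$ that joins two vertices if they are adjacent in $G$ or to a common component of $G-A-C$. Let $R_C$ consist of the vertices of $C$ that lie in a live triangle or are adjacent to a component meeting a live triangle.

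\begin{proposition}\label{prop:reduce}
There are $A$ with $|A|+2<\theta$ and a set $C$ of live vertices such that
\begin{enumerate}
\item[(a)] every component $K$ of $G-A-C$ has $|N(K)|<\theta$ and $|K\cap Z|<\theta$;
\item[(b)] $R_C$ has bidimensionality $t^{O(1)}$ in $H_C$.
\end{enumerate}
\end{proposition}

We treat the two outcomes of Theorem~\ref{th:local} in turn.

\subsection{The Clique Minor Case}

We find $A$ such that no triangle is live. Taking all live vertices for $C$ then proves the proposition: the components are the maximal flaps, and $R_C=\emptyset$.

Call a connected set \emph{big} if it has more than $2\theta$ vertices of $Z$. Let $\lambda(U)$ be the least value of $|N(B)|$ over big $B\subseteq U$, or $\infty$ if there is none. Call $Y$ \emph{free} if $\lambda(V(G)\setminus Y)\ge|Y|$. Greedily collect disjoint triangles while their union $Y$ stays free.

Suppose we reach $|V(W_t)|$ triangles, so that $|Y|\le 6t^2$. A separation as in Theorem~\ref{th:link} would make $\beta(X_1\cap X_2)$ avoid $Y$, contrary to freeness. So that theorem applies. Use one pair of triangle vertices for each edge of $W_t$, and singletons for the rest. This gives a triangle $t$-wall. Hence the process stops earlier, with $\ell:=|Y|+2\le 6t^2$.

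\begin{lemma}\label{lem:cuts}
Let $e\ge-1$ and $\lambda(U)\ge\ell-e$. There is a set $A(U)$ of fewer than $(\ell+1)^{e+1}$ vertices such that every big $B\subseteq U$ with $|N(B)|\le\ell$ contains a big $B'$ with $|N(B')\setminus A(U)|\le e$.
\end{lemma}
\begin{proof}
Use induction on $e$. If $\lambda(U)>\ell$, take $A(U)=\emptyset$. Otherwise let $B_0$ be an inclusion-minimal big subset of $U$ with $|N(B_0)|=\lambda(U)$. For $x\in N(B_0)$ put $U_x=B_0\setminus N(x)$. By minimality $\lambda(U_x)>\lambda(U)$. Let $A(U)=N(B_0)\cup\bigcup_xA(U_x)$, which has at most $\ell(\ell+1)^e$ vertices.

Given $B$, let $B_1=\beta(N(B)\cup N(B_0))$, a component of $B\cap B_0$. The set $B\cup B_0$ is big. By submodularity,
\[
|N(B_1)|\le|N(B)|+|N(B_0)|-|N(B\cup B_0)|\le\ell .
\]
If $N(B_0)\subseteq N(B_1)$, take $B'=B_1$. Otherwise $B_1\subseteq U_x$ for some $x$, and induction applies. \qed
\end{proof}

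Take $A=Y\cup A(V(G)\setminus Y)$ with $e=2$. Let $\Delta$ be a triangle disjoint from $A$. As $Y\cup\Delta$ is not free, some big $B$ avoids it and has $|N(B)|\le\ell$. Take $B'$ from the lemma and let $X=N(B')\setminus A$. Then $|X|\le2$, and $\beta(A\cup X)\subseteq B'$ avoids $\Delta$. So a vertex of $\Delta\setminus X$ is not live, as required.

\subsection{The Surface Case}

Take $A$ and the pieces from Theorem~\ref{th:local}. The \emph{core} is the union of the sets $\partial Q$. Any other vertex of $G-A$ lies in a single piece, together with its neighbours in $G-A$. The core vertices in a piece $Q$ are exactly $\partial Q$.

Let $\pi$ fix the live vertices and send each maximal flap to one of its neighbours outside $A$. We leave $\pi$ undefined on flaps with no such neighbour. The fibres of $\pi$ are connected. Let $C$ be the image of the core.

\paragraph{\bf Proof of (a).} A component $K$ without live vertices is a flap. Otherwise let $K_0$ be its set of live vertices and $K^-=\pi^{-1}(K_0)$. This set is connected and avoids the core, so it lies in $Q\setminus\partial Q$ for one piece $Q$. For $c\in N(K)\setminus A$, the fibre of $c$ is adjacent to $K^-$ and meets the core. So it meets $\partial Q$. Hence $|N(K)|\le2b$.

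If $K=\beta(N(K))$, then $\beta(N(K)\cup A\cup\partial Q)$ lies in $K\setminus Q$. It has no live vertex and so lies in a flap, which is impossible. Therefore $|K\cap Z|<\theta$.

\paragraph{\bf Proof of (b).} Suppose $H_C$ has an $r\times r$ grid minor all of whose branch sets meet $R_C$. We construct a triangle $t$-wall when $r$ exceeds a suitable polynomial in $t$.

\smallskip\noindent\emph{Step 1: move the grid to the core.} Let $J$ join two core vertices if $G-A$ has a path between them with no inner core vertex. Call a core vertex \emph{marked} if it has a path in $G-A$ to a live triangle that contains no other core vertex.

The core vertices of each fibre are connected in $J$. Adjacent vertices of $H_C$ give adjacent such sets, because their fibres are adjacent to each other or to a common $K^-$. Each fibre over $R_C$ contains a marked vertex: walk from the triangle, through $K^-$ if needed, to the first core vertex of the fibre. So $J$ has an $r\times r$ grid minor with a marked vertex in each branch set.

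\smallskip\noindent\emph{Step 2: move it to the surface.} Let $S$ join two nodes if a non-vortex cell contains a path between them with no inner node. Draw these edges inside the cells. For each vortex, draw in its disc a new cycle $d_1\dots d_s$ and the edges $d_ix_i$. Call the embedded graph $S^+$. Every walk between nodes in $G-A$ gives a walk in $S^+$ through the same nodes and possibly some $d_i$.

Split the nodes of each branch set into their components in $S$, called \emph{fragments}. A fragment with no vortex node is a whole branch set, so it has a marked node. Obtain $M$ from $S^+$ by contracting the fragments and deleting all other nodes.

In a tree decomposition of $M$, replace each fragment by its branch set, and each $d_i$ by the at most $b$ branch sets that meet $\partial Q_i$. This gives a tree decomposition of the grid. To see this, represent a vertex $v$ of a branch set by its fragment, if any, and all $d_i$ with $v\in\partial Q_i$. This set is connected in $M$, and the sets of adjacent vertices of $J$ intersect or are adjacent. Hence $\mathrm{tw}(M)\ge r/b-1$.

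By the polynomial grid theorem~\cite{CC}, $M$ has a grid minor of side $\rho=(r/b)^{\Omega(1)}$. Regard it as a minor of $S^+$ and contract spanning trees of its branch sets. A grid of side $\rho$ embedded with Euler genus at most $b$ has a subgrid of side $\Omega(\rho/\sqrt b)$ drawn in a disc bounded by its outer cycle~\cite{Geelen}. Take such a subgrid.

Each cycle $d_1\dots d_s$ bounds a face of $S^+$, so it lies in the closure of one face of the subgrid. Branch sets containing one of its $d_i$ or $x_i$ are within distance one of that face. Here and below, distance in the grid is the maximum norm. Avoiding these $O(b)$ positions and the border, we find a subgrid of side $\Omega(\rho/b)$ whose branch sets $B_x$ contain no $d_i$ and no vortex node. Each $B_x$ is connected in $S$ and has a marked node. We take $r$ so large that this side is at least $100t$, and use only positions at distance at least $12$ from its border.

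\smallskip\noindent\emph{Step 3: return to $G$.} Let $G_x$ be the union of $B_x$, the components of $G-A-\text{core}$ adjacent to $B_x$, and one live triangle that meets this set. Then:
\begin{enumerate}
\item[(i)] Each $G_x$ is connected, and so is $G_x\cup G_y$ for a grid edge $xy$.
\item[(ii)] If $\|x-y\|\ge3$, then $G_x\cap G_y=\emptyset$.
\item[(iii)] If $3\le d\le12$ and $\|x-y\|\ge d+3$, every path in $G-A$ from $G_x$ to $G_y$ meets some $B_z$ with $\|z-x\|=d$.
\end{enumerate}
Property (i) follows from the definition of $S$. For the others, the positions at distance $d$ from $x$ form a cycle around $x$ in the disc. So every walk in $S^+$ from $B_x$ to a more distant $B_y$ visits one of their branch sets. Each vertex of $G_x$ has a path to $B_x$ inside $G_x$ with no inner node. A common vertex of $G_x$ and $G_y$ would thus give a walk with at most one inner node, which cannot meet the cycles for both $d=1$ and $d=2$. This proves (ii). For (iii), extend the path to $B_x$ and $B_y$ in this way. The extensions add no inner nodes.

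\smallskip\noindent\emph{Step 4: route the wall.} Place $W_t$, scaled by $30$, in the centre of the grid. For a vertex $q$ of $W_t$, let $\Delta_q$ be the chosen triangle of $G_q$. Let the \emph{ring} $O_d(q)$ be the union of the $G_z$ with $\|z-q\|=d$, for $d=3,6,9,12$. Along the straight segment of an edge $e$ at $q$, let $L_{e,q}$ be the union of the $G_z$ at steps $3,\dots,11$, and let $Y_e$ be the union at steps $12,\dots,18$. All these sets are connected by (i).

Take three disjoint paths in $G-A$ from $\Delta_q$ to another $\Delta_{q'}$. Stop each at its first vertex in $O_9(q)$, and call them the \emph{fan} of $q$. By (iii), each also meets $O_3(q)$ and $O_6(q)$. By (ii) and (iii), the fan avoids every $G_z$ with $\|z-q\|\ge12$. Fans of distinct $q,q'$ are disjoint, since otherwise they would contain a path from $\Delta_q$ to $\Delta_{q'}$ avoiding $O_{12}(q)$.

Let $U_q$ be the union of the fan, the rings $O_3(q),O_6(q),O_9(q)$, and the sets $L_{e,q}$. The sets $U_q$ are pairwise disjoint, and so are the sets $Y_e$. Moreover, $U_q$ meets $Y_e$ only if $e$ is incident with $q$, and then only within $L_{e,q}$.

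Consider the graph induced by $U_q$ and the sets $Y_e$ for edges $e$ at $q$, with each $Y_e$ contracted to a vertex. A set of fewer than $\deg(q)\le3$ vertices misses a path of the fan, one of the three rings, and one of the disjoint sets $L_{e,q}\cup Y_e$. Together these connect $\Delta_q$ to $Y_e$. By Menger's theorem there are $\deg(q)$ disjoint paths from $\Delta_q$ to the contracted vertices, each meeting $\Delta_q$ only once. For each $e$, join its two paths inside $Y_e$. This is a triangle $t$-wall, a contradiction. Proposition~\ref{prop:reduce} follows. \qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:main}

Since $\tau$ is monotone under subgraphs, assume that $G$ is the VIG of $F$, with $n$ vertices. Let $t=\tau(G)$ and take $\theta$ as above. We give a recursive procedure. Its input is a set $U$, a subformula $E$ on $G[U]$, and a set $Z_0\subseteq U$ with $|Z_0|<3\theta$. It derives the summary of $E$ on $Z_0$. The first call is $(V(G),F,\emptyset)$.

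\paragraph{\bf The Recursion.} If $|U|\le3\theta$, use brute force. Otherwise enlarge $Z_0$ to a set $Z$ of size $3\theta$. If $Z$ is linked in $G[U]$, take $A$ and $C$ from Proposition~\ref{prop:reduce}. If not, take $C=\emptyset$ and a set $A$ with $|A|<\theta$ such that each component of $G[U]-A$ has at most $2\theta$ vertices of $Z$.

For each component $K$ of $G[U]-A-C$, let $E_K$ consist of the clauses of $E$ meeting $K$. Put $Z_K=N(K)\cup(K\cap Z)$, with neighbourhoods taken in $G[U]$. In both cases $|Z_K|<3\theta$. Recurse on $(K\cup N(K),E_K,Z_K)$.

\paragraph{\bf Combining the Summaries.} Let $E'$ consist of the resulting summaries and the clauses of $E$ meeting no component. It defines the projection of $E$ onto $A\cup C\cup Z$. So it suffices to decide, and when unsatisfiable refute, $E'|_\alpha$ for each assignment $\alpha$ to $A\cup Z$. If $C=\emptyset$ this is immediate. Otherwise $E'|_\alpha$ is a formula on $H_C$.

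Suppose $K$ meets no live triangle. A clause of $E_K$ that meets a maximal flap lies within that flap and its neighbours. Under $\alpha$, projecting away the flap therefore leaves a relation on at most two variables. Every other clause of $E_K$ has only live variables outside $A$, and hence at most two of them. So the summary of $E_K|_\alpha$ is that of a 2-CNF, and we discard its long clauses.

Every remaining long clause uses only variables of $R_C$. By Proposition~\ref{prop:reduce}(b), Proposition~\ref{prop:bidim} applies with $r=t^{O(1)}$.

\paragraph{\bf Size and Width.} The sets $K\setminus Z_K$ are disjoint subsets of $U\setminus Z$, which is a proper subset of $U\setminus Z_0$. So at most $n$ calls recurse, each with at most $n$ children. Each $E'$ has length at most $|F|+2^{O(\theta)}n$. Each call thus adds $2^{t^{O(1)}}|F|^{O(1)}$ clauses of width $t^{O(1)}$. Widths do not accumulate along the recursion, because every summary is derived once, without assumptions.

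\paragraph{\bf Running Time.} We test whether $Z$ is linked by trying all partitions of $Z$ into two sides and a separator and computing minimum cuts. Similarly, we find the values $\lambda(U)<\theta$ and the sets $B_0$ by trying each candidate for $B_0\cap Z$ and taking the minimum cut closest to it. Flaps are found by trying all pairs of vertices. Theorem~\ref{th:local} and Proposition~\ref{prop:bidim} supply the other steps.

As $\tau$ is not known, run the procedure for $t=2,3,\dots$ until it finishes. It can fail only by collecting $|V(W_t)|$ triangles with free union or by meeting large bidimensionality. Both imply a triangle $t$-wall, so it finishes by $t=\tau(G)$. Any answer it gives is correct. \qed

\section{Lower Bounds}\label{app:lower}

\paragraph{\bf Proof of Theorem~\ref{th:lower}.} Take a triangle $t$-wall with $t=\tau-1$. Equate consecutive variables on each path $P_e$. In each triangle, constrain the parity of the path ends it contains, with exactly one parity odd. This is a 3-CNF on $G$ of length $O(n)$. Identifying the variables of each path gives an unsatisfiable Tseitin formula on $W_t$.

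Such a formula on a connected graph requires width at least the minimum number of edges leaving a set with between one third and two thirds of the vertices~\cite{BW}. It also requires size $2^{\mathrm{tw}^{\Omega(1)}}$~\cite{GIRS}. Both this cut size and the treewidth are $\Omega(t)$ for $W_t$. \qed

\paragraph{\bf Proof of Corollary~\ref{cor:dich}.} The bounded case follows from Theorem~\ref{th:upper} and~\cite{AFT}. Otherwise the closure properties imply that $\mathcal G$ contains, for every $t$, the triangle $t$-wall whose paths are single edges.

Planar 3-SAT is NP-complete~\cite{Lich}. Replace each variable by a cycle of implications between copies, one per occurrence. The clause--variable incidence graph stays planar and has maximum degree three. From an orthogonal drawing~\cite{Valiant}, we find in polynomial time a subdivision of it in some $W_t$ with $t$ polynomial. Write each clause on the corners used in its triangle. On all other used triangles and on all used edges, write equalities. The result is an equisatisfiable formula on a graph of $\mathcal G$. \qed

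\end{document}
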